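# Energy-Based Source Location in Lossy Classical Power Systems: Dark Modes and a Quadratic Failure Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dissipating Energy Flow (DEF) method locates forced oscillations well in practice, although no quadratic energy function renders all components of a lossy power system passive. This paper identifies a mechanism which reconciles these facts in linearized classical power systems with a single source. When the ratios of the damping coefficients are bounded, small losses can defeat the DEF only near a *dark mode*, that is, a mode which has a node at the source. This holds however weak the damping is.

Consequently, on a fixed connected network of $n$ machines whose inertias are independent, bounded and have bounded densities, losses of size $\varepsilon$ can cause failure with probability only $O(\varepsilon^2\log^{n-1}(1/\varepsilon))$. This covers torque sources, active load sources and, under a rank condition, excitation sources. For torque sources, if the $m$ branch stiffnesses of the reduced network are also random and the coupling of the source is bounded below, the probability is $O(nm\varepsilon^2)$ uniformly over connected topologies. Both bounds allow the losses and the damping to be chosen in the worst case. In the same sense, on a three-machine test system, every method which sees only the network and the oscillation phasors fails with probability of order at least $\varepsilon^2$.

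## I. Introduction

A forced oscillation (FO) is usually stopped by finding the device which drives it and removing that device from service. The DEF method [1], [2] does this without a dynamic model. It computes the net flow of a particular energy out of each device, and it names the device whose outflow is positive.

Chevalier, Vorobev and Turitsyn [3] interpreted the DEF as a passivity transformation. They proved that no constant quadratic energy function renders all components of a lossy classical system passive. Resistances can produce the energy which the DEF tracks (see also [4]), so the source can look like a sink. Their sufficient condition for success asks that generator damping dominate this production. Their reliability test, which allows every direction of the source's voltage perturbation, becomes inconclusive as the damping tends to zero.

These results leave the method's good record unexplained. Real systems are lightly damped, yet [3] obtained its failures by deliberately altering its test systems. Later work has modified the energy [5], characterized identifiability when the model is known [6], or learned a model from noise-driven data [7], [8]. We are not aware of a bound on how often the DEF fails which stays useful when the damping is much weaker than the losses.

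This paper provides such bounds for the linearized classical model. Its contributions are the following.

1. We bound the resistive error in the DEF's energy balance. The distance to a dark mode protects the method just as damping does (Theorem 1).
2. For torque and active load sources, we show that failure requires an exact dark mode on the segment between the system and its transpose. For small losses, under a spectral gap condition, this mode lies near the forcing frequency (Theorem 2 and its corollaries).
3. For random parameters and bounded damping ratios, we prove that the failure probability is quadratic in the losses, with a logarithmic factor when only the inertias are random (Theorems 3 and 4).
4. We give a random three-machine system on which no method based on the network and the oscillation phasors achieves a better order (Theorem 5).

Several tools are borrowed. Dark modes are the unobservable modes of the Hautus test [9]. Lemma 1 is a local form of Brockett's observation that the Cauchy index cannot change without a pole-zero cancellation [10]. Lemma 2 is the decoupling device of Combes, Germinet and Klein [11]. We also use fractional moments as in [12], and a componentwise backward error argument in the spirit of [13].

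Section II states the model, and Section III contains the deterministic analysis. Section IV bounds the failure probability. Section V treats the three-machine system, and Section VI concludes.

## II. Perturbative Network Model

### A. Reduced Model and Sources

We consider classical generators joined by a static network, which may contain resistive lines and ZIP loads. We linearize about an operating point and eliminate the algebraic variables, whose Jacobian is assumed nonsingular. The unit of time is chosen so that the forcing frequency is $\Omega=1$. Thus the inertia $M_i$ and damping $D_i>0$ stand for $\Omega^2M_i$ and $\Omega D_i$.

The perturbation phasors $\tilde X,\tilde P\in\mathbb C^{n+1}$ satisfy

$$\tilde P=L\tilde X,\qquad (-M_i+jD_i)\tilde X_i+\tilde P_i=0,\quad i=1,\dots,n. \tag{1}$$

For $i\ge1$, $\tilde X_i$ is a rotor angle and $\tilde P_i$ is the active power delivered to the network. Coordinate $0$ is driven by the source, and nothing is assumed about its dynamics. We distinguish two types of source, and we write $\mathcal J$ for the set of non-source machines.

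- **Power source.** $\tilde X_0$ is the rotor angle of a generator with a forced torque, or the voltage angle of a load whose active power is modulated at constant reactive power. $\tilde P_0$ is its active power injection, and $\mathcal J=\{1,\dots,n\}$.
- **Excitation source.** $\tilde X_0$ is the logarithm of the internal voltage of machine 1, $\tilde P_0$ is that machine's reactive power, and $\mathcal J=\{2,\dots,n\}$.

The Jacobian $L$ is real. It is symmetric when the lines have no resistance and the active loads do not depend on voltage [14]. We write $L_s$ and $L_a$ for its symmetric and antisymmetric parts. Vector norms are Euclidean and matrix norms are spectral. A superscript $\circ$ deletes row and column $0$.

### B. Dissipating Power

The mean DEF into the network through coordinate $i$ is $\frac12{\rm Im}(\overline{\tilde X_i}\tilde P_i)$. Transient reactances conserve this flow, so it can be measured at the terminals. By (1), a non-source machine injects $-\frac12D_i|\tilde X_i|^2\le0$. The outcome of the method is therefore decided by the sign at the source.

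Write $D_i=dw_i$ with $d=\min_{i\ge1}D_i$. We call $\max_i w_i$ the **spread** of the damping. Put $W={\rm diag}(1,w_1,\dots,w_n)$ and $M={\rm diag}(0,M_1,\dots,M_n)$, and define

$$A=W^{-1/2}(L-M)W^{-1/2}=\begin{bmatrix}a&-c^\top\\-b&B\end{bmatrix}=S+K, \tag{2}$$

where $S$ is symmetric and $K$ is antisymmetric. Set $\kappa=\|K\|$, and note that $\kappa\le\|L_a\|$.

When $B+jd$ is invertible, define

$$x=(B+jd)^{-1}b,\qquad y=(B^\top+jd)^{-1}c,\qquad q=y^\dagger x=c^\top(B^2+d^2)^{-1}b\in\mathbb R. \tag{3}$$

Let $\hat x=(1,x)$ and $\hat y=(1,y)$. The response is $W^{1/2}\tilde X=\tilde X_0\hat x$, and $\tilde P_0=(a-c^\top x)\tilde X_0$. Since $A$ is real, ${\rm Im}(a-c^\top x)=dq$. For either type of source, the total outflow is therefore

$$P^\star=\tfrac12|\tilde X_0|^2\Big[\underbrace{d\,|x_{\mathcal J}|^2}_{\text{damping}}+\underbrace{d\,(q-|x|^2)}_{\text{resistive}}\Big]. \tag{4}$$

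For a power source, $P^\star$ has the sign of $q$.

**Definition 1.** The DEF **succeeds** if $B+jd$ is invertible and the bracket in (4) is positive. The source is then the only one of these devices with positive outflow. Otherwise the DEF **fails**.

For $t\in[-1,1]$, let $B_t,b_t,c_t$ be the blocks of $S+tK$, partitioned as in (2). The value $t=1$ gives the actual system, $t=0$ gives its conservative part, and $t=-1$ gives its transpose. Thus $B_t^\top=B_{-t}$ and $c_t=b_{-t}$.

**Definition 2.** A **dark mode** at $(t,\mu)\in[-1,1]\times\mathbb R$ is a real vector $\varphi\ne0$ with $B_t\varphi=\mu\varphi$ and $c_t^\top\varphi=0$. The **visibility** of the system is

$$\sigma=\min\{|S\psi|:\ \psi_0=0,\ |\psi|=1\}.$$

In a dark mode, the source coordinate neither moves nor exchanges power. The number $\mu$ is the detuning from the forcing frequency. The visibility vanishes exactly when there is a dark mode at $(0,0)$.

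## III. Dark Mode Analysis

### A. The Energy Balance

The resistive term in (4) equals ${\rm Im}(\hat x^\dagger K\hat x)$. A passivity argument bounds it by $\kappa|\hat x|^2$, which is useless when $d\ll\kappa$. Comparing the response with that of the transposed system gives more.

**Theorem 1.** *Let $h=\sqrt{\sigma^2+d^2}$. If $h\ge4\kappa$, then $B+jd$ is invertible and*

$$\big|\,q-|x|^2\big|\le\frac{3\kappa}{h}\,|x|\,|\hat x|. \tag{5}$$

*Proof.* Suppose that $B+jd$ is singular. Then $B$ maps some real plane to itself with eigenvalues $\pm jd$. In an orthonormal basis, this restriction has trace zero and determinant $d^2=\alpha_a^2-\alpha_s^2$, where $\alpha_a\le\kappa$ and $\alpha_s$ are the norms of its antisymmetric and symmetric parts. Hence $d\le\kappa$, and the restriction has norm at most $2\kappa$. A unit vector $\varphi\perp b_0$ in the plane gives $\sigma\le|B_0\varphi|\le3\kappa$. Then $0<h\le\sqrt{10}\,\kappa$, which contradicts the hypothesis.

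Now let $\Pi={\rm diag}(0,1,\dots,1)$. Because $c^\top x=b^\top y$, the vectors $(A+jd\Pi)\hat x$ and $(A^\top+jd\Pi)\hat y$ both equal $(a-c^\top x)e_0$. Put $v=(\hat x-\hat y)/2$, so that $v_0=0$. Subtraction gives

$$(S+jd)v=-K(\hat x-v).$$

Since $S$ is real symmetric, $|(S+jd)v|^2=|Sv|^2+d^2|v|^2\ge h^2|v|^2$. Hence $h|v|\le\kappa(|\hat x|+|v|)$, and so $|v|\le4\kappa|\hat x|/(3h)$. Finally, $|q-|x|^2|=|(y-x)^\dagger x|\le2|v||x|$. ∎

Theorem 1 gives a reliability test which requires no lower bound on the damping. For a power source with $x\neq0$, the DEF succeeds whenever $h\ge4\kappa$ and $h>3\kappa|\hat x|/|x|$.

### B. Exact Dark Modes

In a large network, a mode far from the source can make $\sigma$ very small without harming the DEF. Bounds which are uniform over topologies need a finer statement. The rest of this section concerns power sources.

**Lemma 1.** *Suppose that no $B_t$, $0\le t\le1$, has an eigenvalue on the circle $|z|=r$, and that there is no dark mode with $|\mu|<r$. Then the eigenvalues $\lambda_l$ of $B$ in $|z|<r$ are real and simple, and their spectral projections $\Pi_l$ satisfy $c^\top\Pi_lb>0$.*

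*Proof.* Let $\Pi(t)$ be the spectral projection of $B_t$ for the disc. It is continuous in $t$ and has constant rank $N$. Let $\mathcal T\subset[0,1]$ be the set of $t$ for which the conclusion holds for $(B_t,b_t,c_t)$.

The matrix $B_0$ is symmetric. A multiple eigenvalue in the disc would have an eigenvector orthogonal to $c_0$, which is excluded. For a unit eigenvector $\varphi$, the residue is $(c_0^\top\varphi)^2>0$. Thus $0\in\mathcal T$. The set $\mathcal T$ is open, because simple real eigenvalues of a real matrix stay simple and real under small real perturbations.

To show that $\mathcal T$ is closed, note that for $t\in\mathcal T$

$$c_t^\top(z-B_t)^{-1}\Pi(t)b_t=\sum_{l=1}^N\frac{\varrho_l}{z-\lambda_l}, \tag{6}$$

with $\varrho_l>0$ and $\sum_l\varrho_l=c_t^\top\Pi(t)b_t$ bounded. At a limit point $t$ of $\mathcal T$, the eigenvalues in the disc are real. Passing to a subsequence shows that (6) holds there with real $\lambda_l$ and $\varrho_l\ge0$.

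There is no dark mode in the disc at $t$ or at $-t$. So no right eigenvector belonging to the disc annihilates $c_t$, and no such left eigenvector annihilates $b_t$. By the Hautus test [9], the realization of (6) on the range of $\Pi(t)$ is minimal, and (6) has degree $N$. The $\lambda_l$ are therefore distinct and the $\varrho_l$ are positive. Hence $\mathcal T=[0,1]$. ∎

**Corollary 1.** *For a power source, if there is no dark mode at any $(t,\mu)$, then the DEF succeeds for every $d>0$, regardless of the size of the losses.*

*Proof.* Take $r>\max_t\|B_t\|$. Then $q=\sum_l c^\top\Pi_lb/(\lambda_l^2+d^2)>0$. ∎

If the damping is proportional to the inertia, a change of forcing frequency only shifts $B_t$ by a multiple of the identity. Corollary 1 then applies to all frequencies at once. We next show that, for small losses and given a spectral gap, only dark modes near the forcing frequency matter.

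**Theorem 2.** *Consider a power source with $b_0\ne0$ and $\kappa\le|b_0|/20$. Let $r>0$ satisfy*

$$r\ge20\kappa\max\{1,\|B_0\|/|b_0|\}, \tag{7}$$

*and suppose that $B_0$ has no eigenvalue with $r/2<|\lambda|<3r/2$. If the DEF fails for some $d>0$, then there is a dark mode with $|\mu|<r$.*

*Proof.* Assume that there is no such dark mode. We move the eigenvalues in the disc $|z|<r$ to the point $r$. We show that this cannot increase $q$, and that the resulting value is positive.

On $|z|=r$, we have $\|(z-B_0)^{-1}\|\le2/r$ and $\|(z-B_t)^{-1}\|\le20/(9r)$. In particular, Lemma 1 applies. Define the real matrices

$$B_t'=B_t+\frac1{2\pi j}\oint_{|z|=r}(r-z)(z-B_t)^{-1}dz=B_t+(r-B_t)\Pi(t).$$

The mean of $|r-z|$ over the circle is $4r/\pi$. By the resolvent identity, $E=B_1'-B_0'$ satisfies

$$\|E\|\le\kappa+\frac{4r^2}{\pi}\cdot\frac{40\kappa}{9r^2}\le7\kappa.$$

The matrix $B_0'$ is symmetric, and the moduli of its eigenvalues lie between $r$ and $R=\max\{r,\|B_0\|\}$. Put $G=(B_0'+jd)^{-1}$ and $g=Gb_0$. Then $\|G\|\le1/|r+jd|$ and $|g|\ge|b_0|/|R+jd|$. It follows that

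$$\|G\|\,\|E\|\le\frac7{20},\qquad |G(b-b_0)|\le\frac{\kappa R}{r|b_0|}\,|g|\le\frac{|g|}{20}.$$

Thus $B_1'+jd$ is invertible. The vector $x'=(B_1'+jd)^{-1}b$ satisfies $x'-g=G(b-b_0)-GEx'$, so $|x'-g|\le\frac8{13}|g|$. The same bound holds for $y'=(B_1'^\top+jd)^{-1}c$, because $c-b_0=-(b-b_0)$.

Since $8/13<1/\sqrt2$, both $x'$ and $y'$ make an angle smaller than $\pi/4$ with $g$ in $\mathbb C^n\cong\mathbb R^{2n}$. Hence the real number $q'=y'^\dagger x'=c^\top(B_1'^2+d^2)^{-1}b$ is positive.

The eigenvalues of $B$ inside the disc are real, and those outside are eigenvalues of $B_1'$. So $B+jd$ is invertible, and Lemma 1 gives

$$q-q'=\sum_l c^\top\Pi_lb\left(\frac1{\lambda_l^2+d^2}-\frac1{r^2+d^2}\right)\ge0.$$

The DEF therefore succeeds for every $d>0$. ∎

The next corollary removes the gap condition and undoes the scaling by $W$. Its constants do not depend on $n$.

**Corollary 2.** *Consider a power source and damping of spread at most $\chi$. Suppose that $\|(L_s-M)^\circ\|\le\Lambda$, and that the off-diagonal part of column $0$ of $L_s$ has norm at least $\beta\in(0,\Lambda]$. Let $\|L_a\|\le\varepsilon$ with $0<\varepsilon\le\beta/(20\sqrt\chi)$, and put $\eta_0=90\chi^{3/2}\Lambda\varepsilon/\beta$. If the DEF fails, then at least one of the following holds:*

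*(a) $(L_s-M)^\circ$ has two eigenvalues in $[-\eta_0,\eta_0]$, counted with multiplicity.*

*(b) $(L_s+tL_a-M-\Delta)\psi=0$ for some $t\in[-1,1]$, some real diagonal $\Delta$ with $\|\Delta\|\le\eta_0$, and some real $\psi\ne0$ with $\psi_0=0$.*

*Proof.* We have $\kappa\le\varepsilon$, $\|B_0\|\le\Lambda$ and $|b_0|\ge\beta/\sqrt\chi$. So (7) holds for $r_0=20\Lambda\sqrt\chi\,\varepsilon/\beta$ and for $3r_0$. The two corresponding annuli are disjoint.

If both contain an eigenvalue of $B_0$, then $B_0$ has two eigenvalues of modulus below $9r_0/2$. By Ostrowski's theorem [15], congruence by $(W^\circ)^{1/2}$ multiplies each ordered eigenvalue by a factor in $[1,\chi]$. This gives (a).

Otherwise, Theorem 2 gives a dark mode $\varphi$ with $|\mu|<3r_0$. Then (b) holds with $\psi=W^{-1/2}(0,\varphi)$ and $\Delta=\mu W$. ∎

## IV. Probability of DEF Failure

A dark mode requires two coincidences: a resonance at the forcing frequency, and a node at the source. In this section, we show that their probabilities multiply.

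### A. Decoupling the Two Coincidences

Throughout this section, $M_1,\dots,M_n$ are independent, take values in $[0,1]$, and have densities at most $\rho$. The upper limit $1$ is a choice of power base.

Let $L^0$ be a real symmetric matrix whose graph is connected. It represents the network without losses. Put $T=(L^0-M)^\circ$. For $i\ge1$, let $F_i$ be the determinant of $L^0-M$ with row $i$ and column $0$ deleted.

The polynomial $F_i$ does not involve $M_i$, and it is affine in each of the other inertias. It is not identically zero. To see this, take a shortest path from $0$ to $i$. The coefficient of the product of all inertias off the path is a triangular determinant. Up to sign, it equals the product of the entries of $L^0$ along the path.

**Lemma 2.** *Let $L^0$ be independent of $M$. For each $i$, let $\mathcal E_i$ be an event determined by $L^0$ and the inertias other than $M_i$. Then*

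$$\mathbb P\big(T\text{ has an eigenvalue in }[-\eta,\eta]\text{ and all }\mathcal E_i\text{ occur}\big)\le2\rho\eta\sum_{i=1}^n\mathbb P(\mathcal E_i).$$

*Proof.* Let $\Pi_\eta$ be the spectral projection of $T$ for $[-\eta,\eta]$. The standard spectral averaging inequality (see [11]) states that $\int_{\mathbb R}(\Pi_\eta)_{ii}\,dM_i\le2\eta$ when all other parameters are fixed. On the event in question, ${\rm tr}\,\Pi_\eta\ge1$. Its indicator is therefore at most $\sum_i(\Pi_\eta)_{ii}\mathbf 1_{\mathcal E_i}$. In term $i$, integrate over $M_i$ first. ∎

**Lemma 3.** *Let $F\not\equiv0$ be a real polynomial which is affine in each of $N$ variables. Let $\xi_1,\dots,\xi_N$ be independent, with densities at most $\rho_1,\dots,\rho_N$.*

*(i) For $0<\delta\le1/3$, $\mathbb P(|F(\xi)|\le\delta)\le C\delta\log^N(1/\delta)$, where $C$ depends only on $F$ and the $\rho_l$.*

*(ii) The probability that $F$ has a zero in the box $\prod_l[\xi_l-\eta_l,\xi_l+\eta_l]$ is at most $4\sum_l\rho_l\eta_l$.*

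*Proof.* (i) For $0<\theta<1$ and real $u$, we have $\mathbb E|\xi_l-u|^{-\theta}\le(2\rho_l)^\theta/(1-\theta)$. Write $F=F'+\xi_NF''$. If $F''\equiv0$, drop the variable $\xi_N$. Otherwise integrate over it, which replaces $F$ by $F''$. Induction gives $\mathbb E|F|^{-\theta}\le C(1-\theta)^{-N}$. Apply Markov's inequality with $\theta=1-1/\log(1/\delta)$.

(ii) Let $\mathcal A_l$ be the event that $F$ has no zero when the first $l$ variables range over their intervals and the rest are held at $\xi$. Then $\mathbb P(\mathcal A_0)=1$.

Fix all variables except $\xi_l$. Since $F$ is affine in $\xi_l$, the values of $\xi_l$ for which $F>0$ on the whole box of the first $l-1$ variables form an interval. The same holds for $F<0$. On $\mathcal A_{l-1}\setminus\mathcal A_l$, the point $\xi_l$ lies in one of these two intervals, within $\eta_l$ of an endpoint. This has probability at most $4\rho_l\eta_l$. Sum over $l$. ∎

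### B. A Fixed Network with Random Inertias

Here the losses may be any small real perturbation of $L^0$. This includes line resistances and voltage-dependent active loads.

**Theorem 3.** *Fix $L^0$, $\rho$ and $\chi\ge1$. Consider a power source, or an excitation source for which columns $0$ and $1$ of $L^0$ are linearly independent on the rows $\mathcal J$. There is a constant $C=C(L^0,\rho,\chi)$ such that, for $0<\varepsilon\le1/3$,*

$$\mathbb P\left(\begin{array}{c}\text{the DEF fails for some real }L\text{ with }\|L-L^0\|\le\varepsilon\\ \text{and some damping of spread at most }\chi\end{array}\right)\le C\varepsilon^2\log^{n-1}(1/\varepsilon).$$

*Proof.* We may assume that $\varepsilon$ is small. The constant $C$ changes from line to line. Note that $\kappa\le\varepsilon$.

On the rows $\mathcal J$, the columns of $A$ which belong to the source have least singular value at least $1/C$. For a power source, this follows from connectedness. For an excitation source, it follows from the rank condition. The rows $\mathcal J$ of $(B+jd)x=b$ give the first inequality below, and the full equation gives the second:

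$$|\hat x|\le C(1+d)|x_{\mathcal J}|,\qquad(1+d)|x|\le C|\hat x|. \tag{8}$$

Suppose that the DEF fails and $h\ge4\kappa$. By (4) and (5), $|x_{\mathcal J}|^2\le3\kappa|x||\hat x|/h$. With (8), this yields $h\le C\varepsilon(1+d)\le C\varepsilon(1+h)$, and hence $h\le C\varepsilon$. If $h<4\kappa$, the same conclusion is immediate.

Failure thus implies $\sigma\le C\varepsilon$. So there is a unit vector $\psi$ with $\psi_0=0$ and $|(L^0-M)\psi|\le C\varepsilon$. This statement involves neither the losses nor the damping. It implies that $T$ has an eigenvalue in $[-C\varepsilon,C\varepsilon]$. It also implies that $|F_i|\le C\varepsilon$ for every $i$, since the matrix defining $F_i$ has bounded entries and a singular value at most $C\varepsilon$.

Apply Lemma 2 with $\mathcal E_i=\{|F_i|\le C\varepsilon\}$, and then Lemma 3(i) with $N=n-1$. ∎

### C. A Bound for All Topologies

We now take the network-reduced model with a torque source. Let $E_i$ be the internal voltages, $\delta_{il}$ the steady state angle differences, and $G_{il}+jB_{il}$ the transfer admittances. Then $L$ has zero row sums, and for $i\ne l$

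$$L_{il}=-k_{il}(1+\tau_{il}),\qquad k_{il}=E_iE_lB_{il}\cos\delta_{il},\qquad\tau_{il}=-\frac{G_{il}}{B_{il}}\tan\delta_{il}. \tag{9}$$

The stiffness $k_{il}$ is symmetric and the loss factor $\tau_{il}$ is antisymmetric. In magnitude, $\tau_{il}$ is the R/X ratio of the branch times the tangent of its angle. We take $L^0=L^0(k)$ to be the Laplacian with weights $k$.

Consider any connected graph on $\{0,\dots,n\}$ with $m$ branches. Let the stiffnesses $k_e\in(0,\bar k_e]$ be independent of each other and of the inertias, with densities at most $\rho/\bar k_e$. Choose the power base so that, in addition, $\sum_{e\ni i}\bar k_e\le1$ at every node. Assume that $\sum_{e\ni0}k_e^2\ge\beta^2$ always holds, for some $\beta>0$.

**Theorem 4.** *In this ensemble, with an absolute constant $C$,*

$$\mathbb P\left(\begin{array}{c}\text{the DEF fails for some loss factors }|\tau_e|\le\varepsilon\\ \text{and some damping of spread at most }\chi\end{array}\right)\le C\,\frac{\rho^2\chi^3}{\beta^2}\,nm\,\varepsilon^2.$$

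*Proof.* Since $\rho\ge1$, we may assume that $0<\varepsilon\le\beta/(20\sqrt\chi)$. We have $\beta\le1$ and $\|L_a\|\le\varepsilon$. The matrix $L_s-L^0$ is diagonal with norm at most $\varepsilon$. So Corollary 2 applies with $\Lambda=3$. Put $\eta=300\chi^{3/2}\varepsilon/\beta$, so that $\eta\ge\eta_0+6\varepsilon$.

*Case (a).* The matrix $T$ has two eigenvalues in $[-\eta,\eta]$. Let $\mathcal E_i'$ be the event that $T$ with row and column $i$ deleted has an eigenvalue in this interval. By interlacing, every $\mathcal E_i'$ occurs. Lemma 2, applied to the smaller matrix with sure events, gives $\mathbb P(\mathcal E_i')\le2\rho\eta n$.

*Case (b).* We have $(L^0-M+E)\psi=0$ for a real matrix $E$ with $|E_{il}|\le\varepsilon k_{il}$ off the diagonal and $|E_{ii}|\le\eta_0+\varepsilon$. We convert $E$ into a change of the lossless parameters.

Label the ends of each branch so that $|\psi_i|\le|\psi_l|$, and set $k_{il}'=k_{il}-E_{il}$. Subtract the resulting change of the Laplacian from the two off-diagonal entries of $E$ on this branch. What remains is

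$$E_{il}(e_ie_i^\top+e_le_l^\top)+(E_{li}-E_{il})e_le_i^\top.$$

On $\psi$, the matrix $e_le_i^\top$ acts like $(\psi_i/\psi_l)e_le_l^\top$, where $0/0$ is read as $0$. So the remainder acts on $\psi$ like a diagonal matrix supported on $\{i,l\}$, with entries at most $3\varepsilon k_{il}$ in modulus. The diagonal entry at node $0$ is irrelevant, since $\psi_0=0$. Summing over the branches gives inertias $M'$ for which

$$(L^0(k')-M')\psi=0,\qquad|k_e'-k_e|\le\varepsilon\bar k_e,\qquad|M_i'-M_i|\le\eta_0+4\varepsilon. \tag{10}$$

Thus a nearby network on the same graph, with no losses and no damping, has an exact dark mode.

By (10), $T$ is within $\eta_0+6\varepsilon$ of a singular symmetric matrix, so it has an eigenvalue in $[-\eta,\eta]$. Moreover, $F_i(k',M')=0$ for every $i$. Let $\mathcal E_i''$ be the event that $F_i$ has a zero in the box centered at $(k,M)$ with half-widths $\varepsilon\bar k_e$ and $\eta$. Then every $\mathcal E_i''$ occurs. Each stiffness enters $L^0$ through a rank one term, so $F_i$ is affine in each of its variables. Lemma 3(ii) gives $\mathbb P(\mathcal E_i'')\le4\rho(n\eta+m\varepsilon)$.

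Neither $\mathcal E_i'$ nor $\mathcal E_i''$ involves $M_i$. Apply Lemma 2 with $\mathcal E_i=\mathcal E_i'\cup\mathcal E_i''$. Since $m\ge n$ and $\varepsilon\le\eta$, the failure probability is at most

$$2\rho\eta n\,(6\rho n\eta+4\rho m\varepsilon)\le20\,nm\rho^2\eta^2.\qquad∎$$

**Remark 1.** In Theorems 3 and 4, the losses and the damping may be chosen after the random parameters are drawn, and $d$ may be arbitrarily small. Under these quantifiers, a condition which asks the damping to dominate the resistive power in every direction is violated for every draw. The DEF itself can be made to fail only on a set of draws whose probability tends to zero with $\varepsilon$.

## V. Three-Machine Test System

It remains to ask whether a different energy function, or a method of another kind, could do better. We answer this on a triangle with nodes $0,1,2$, any of which may carry the forced torque. The three inertias are uniform on $[1/2,1]$, the three stiffnesses are uniform on $[1/8,1/2]$, and all are independent. Theorem 4 applies to each source location.

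A **location rule** is any measurable map from the pair $(L,\tilde X)$ to a machine. It knows the network and all phasors exactly, but not the machine parameters. We call a system stable if its eigenvalues, apart from the simple zero caused by rotational symmetry, have negative real parts.

**Theorem 5.** *There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and every location rule. For at least one $s\in\{0,1\}$, with probability at least $c\varepsilon^2$, there exist loss factors $|\tau_e|\le\varepsilon$, damping coefficients within a factor $2$ of each other, and a nonzero forced torque at machine $s$, for which the system is stable and the rule does not return $s$.*

*Proof.* Restrict the stiffnesses to a small fixed closed neighborhood of $1/4$. Give one branch the loss factor $\varepsilon$, and give the others none. Put

$$p_0^2=L_{12}L_{21},\quad p_1^2=L_{02}L_{20},\quad p_2^2=L_{01}L_{10},\quad\omega_i=\frac{p_0p_1p_2}{p_i^2},\quad\nu^2=\frac2{\sqrt{1-\varepsilon^2}}-2,$$

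with positive square roots. Then each $\omega_i$ is close to $1/4$, $\nu\ge\varepsilon$, and $\nu\to0$ with $\varepsilon$. Describe machine $i$ by the complex number $\zeta_i$ defined through

$$L_{ii}-M_i+jD_i=\omega_i(\nu\zeta_i-1). \tag{11}$$

Expanding the determinant of $Y=L+{\rm diag}(-M_i+jD_i)$ gives

$$\det Y=p_0p_1p_2\,\nu^2\,(\nu\zeta_0\zeta_1\zeta_2-\zeta_0\zeta_1-\zeta_1\zeta_2-\zeta_2\zeta_0-1). \tag{12}$$

Hence $Y$ is singular when

$$\zeta_0=\Phi(\zeta_1,\zeta_2)=\frac{1+\zeta_1\zeta_2}{\nu\zeta_1\zeta_2-\zeta_1-\zeta_2}.$$

At $\nu=0$ and $(\zeta_1,\zeta_2)=(-1,0)$, we have $\Phi=1$, $\partial_1\Phi=1$ and $\partial_2\Phi=0$.

*Two systems with the same data.* Let $U\subset\mathbb R^2$ be a small fixed closed square about $(-1,0)$. For $u\in U$ and $\gamma>0$, put $\zeta_1=u_1+j\gamma$, $\zeta_2=u_2+j\gamma$ and $\zeta_0=\Phi(\zeta_1,\zeta_2)$. For small $\nu$ and $\gamma$, both ${\rm Im}\,\zeta_0/\gamma$ and $\partial\,{\rm Re}\,\zeta_0/\partial u_1$ lie in $[0.9,1.1]$ throughout $U$. By (11), the three inertias are then close to $3/4$. The three damping coefficients are positive and within a factor $2$ of each other.

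The derivatives of (12) with respect to $\zeta_0$ and $\zeta_1$ are nonzero. These are multiples of principal minors of $Y$, so the null vector $X(u)$ has nonzero entries at nodes $0$ and $1$. Normalize it by $X_0(u)=1$.

For $s\in\{0,1\}$, replace $M_s$ by any $M_s'\in[0.8,0.9]$, and keep all other parameters. The resulting system has response $X(u)$ to the nonzero torque $(M_s-M_s')X_s(u)$ at machine $s$. The same data therefore arise from a source at machine $0$ and from a source at machine $1$.

*Stability.* Let $\hat M$ and $\hat D$ be the $3\times3$ inertia and damping matrices of either system. Suppose first that all stiffnesses equal $1/4$, that $\varepsilon=0$, and that the two non-source inertias equal $3/4$. Then $\hat M^{-1}L$ has the distinct eigenvalues $0$, $1$ and $1/3+1/(2M_s')$.

For nearby parameters, the pencil $(L,\hat M)$ thus has the eigenvalue $0$ and two simple positive eigenvalues. Each has real unit left and right eigenvectors $\ell$ and $\varphi$ which are close to each other. At $\hat D=0$, the polynomial $\det(\lambda^2\hat M+\lambda\hat D+L)/\lambda$ has five simple roots on the imaginary axis. To first order in $\hat D$, the zero root moves by $-\ell^\top\hat D\varphi/\ell^\top\hat M\varphi$, and each other root moves by half of the corresponding quantity. These quantities are negative, because $\ell$ is close to $\varphi$ and the damping coefficients are comparable. By compactness, one sufficiently small $\gamma$ makes all of these systems stable.

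*Probability.* Fix the stiffnesses, and let $U_s\subset U$ be the set on which the rule does not return $s$. Then $U_0\cup U_1=U$. By (11), the inertia triples which are produced from $U_0$ with the source at machine $0$ fill a volume of at least $c\nu^2\,{\rm area}(U_0)$.

The map $u\mapsto({\rm Re}\,\zeta_0,u_2)$ is injective, with Jacobian at least $0.9$. So the triples which are produced from $U_1$ with the source at machine $1$ fill a volume of at least $c\nu^2\,{\rm area}(U_1)$. Add these two bounds and integrate over the stiffnesses. The two error probabilities sum to at least a constant times $\varepsilon^2$. ∎

## VI. Conclusion and Future Work

Losses destroy the passivity on which the usual justification of the DEF rests. We have shown that, in a linearized classical system with bounded damping ratios, small losses rarely destroy the method's verdict. Failure requires a nearly dark mode at the forcing frequency, and such a mode requires two coincidences. In the random models considered, the failure probability is therefore quadratic in the losses, up to a logarithmic factor for a fixed network. On the three-machine system, no rule based on the network and the oscillation phasors has a better order.

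These results have limits. Theorems 3 and 4 are scaling laws. The proof of Theorem 4 gives $C=2\times10^6$, which is too large for a numerical guarantee at typical R/X ratios, and we do not know the correct dependence on the size of the network. For a specific system, Theorem 1 and Corollary 1 are the usable tests. Success here means the correct sign of noise-free terminal injections, and it says nothing about the flow on each line.

The analysis also does not cover voltage regulators on non-source machines, or sources which drive two coordinates out of phase. Future work could address these cases and determine whether $nm$ can be replaced by a count of the machines which take part in the oscillation.
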